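\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\tests}{\mathcal{H}}
\newcommand{\enc}{\mathrm{Enc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\solve}{\mathrm{Solve}}
\newcommand{\norm}[1]{\|#1\|}

\title{Discovering a few deterministic policies for the worst case reward:\\ a nearly tight time--approximation trade-off under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent stores $n$ policies and runs the best of them once its reward is revealed. The reward is linear in known features with values in $[0,1]$, and its weights are chosen adversarially from the unit ball. We ask how long it takes to find a nearly optimal set of $n$ deterministic policies. Let $N$ be the size of an explicitly given MDP plus its effective horizon. For every $k\le\log N$, we compute in time $N^{O(k)}$ a set of history-dependent deterministic policies whose worst case loss is at most $O(\sqrt{k}\,N^{1/k})$ times the optimum, plus $1/N$. This gives ratio $N^\epsilon$ in time $N^{O(1/\epsilon)}$, and ratio $O(\sqrt{\log N})$ in quasi-polynomial time. Our main result is that, under the Exponential Time Hypothesis (ETH), this trade-off is nearly optimal. For every $\delta>0$, ratio $N^\epsilon$ needs time $N^{(1/\epsilon)^{1-\delta}}$ when $\epsilon$ is small, and a polylogarithmic ratio needs time $N^{(\log N)^{1-\delta}}$. The lower bound uses one-hot features and random transitions. It also holds for stationary policies and for generalized policy improvement. The same technique shows that, under ETH, Directed Steiner Tree has no polynomial-time approximation with a polylogarithmic, or even subpolynomial, ratio.
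\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that expects to face many tasks can prepare by learning a few policies in advance. When a task arrives, it evaluates them and follows the best one, or combines them in a more elaborate way. \citet{zahavy} proposed to judge such a set by its value under the worst reward in a linear family. They gave an algorithm that repeatedly finds this reward and adds an optimal policy for it, and proved that each addition is a strict improvement. Their analysis does not compare the result with the best set of a given size. In this paper we ask how close an efficient algorithm can get to the best set of $n$ policies.

The size limit matters only when randomization is restricted, since a single stochastic policy can be optimal (Section~\ref{sec:problem}). We therefore consider deterministic policies, which are what standard planning algorithms return. The question then has two parts: $(i)$ which approximation ratios can be achieved in a given time, and $(ii)$ whether that time is necessary. Throughout, features lie in $[0,1]^d$, and $N$ is the size of the MDP plus its effective horizon.

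For $(i)$, we apply best responses to adversarial rewards recursively, to smaller and smaller pieces of a policy. With $O(k)$ levels of recursion the running time is $N^{O(k)}$ and the ratio is $O(\sqrt k\,N^{1/k})$, up to an additive $1/N$ (Theorem~\ref{thm:upper}). The resulting policies depend on the history. This cannot be avoided, because for stationary policies it is NP-hard to improve much on the trivial ratio (Proposition~\ref{prop:stationary}).

Our main contribution is the answer to $(ii)$. Under ETH, the exponent of the running time is nearly optimal, both for small polynomial ratios and for polylogarithmic ones (Theorem~\ref{thm:lower}). In particular, no polynomial-time algorithm has ratio $N^{o(1)}$, although a quasi-polynomial one has ratio $O(\sqrt{\log N})$. The bound holds even if the algorithm only competes with one stationary policy, may return $N^{o(1)}$ deterministic policies, and may combine them by generalized policy improvement \citep[GPI;][]{barreto}.

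The proof uses a property of the worst case reward: it penalizes a policy whose trajectories end in the same places. We build an MDP in which the agent makes a long sequence of choices, of which the state keeps only a short random sketch. The agent is then asked about its choices. No transition checks the answers, but false answers force many trajectories to collide.

This device also applies outside RL. Whether Directed Steiner Tree has a polynomial-time polylogarithmic approximation is a long-standing question in network design. We show that under ETH it does not (Theorem~\ref{thm:dst}). We are not aware of an earlier proof.

\medskip\noindent{\bf Related Work.} The problem of \citet{zahavy} is an instance of min-max-min robust optimization, which is tractable once the number of stored solutions exceeds the dimension \citep{buchheim}. \citet{kurtz} studies approximations for smaller budgets. \citet{lutz} and \citet{engelen} prove hardness results for small policy sets in uncertain MDPs under a regret criterion. Choosing one deterministic policy under constraints is NP-hard \citep{feinberg}, and \citet{mcmahan} gives approximation schemes for a constant number of constraints. Here the number of features is part of the input.

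For $n=1$ and deterministic acyclic dynamics, our problem is the $\ell_2$ shortest path problem. \citet{mot} approximate it within $O(\sqrt{\log N})$ in quasi-polynomial time, and \citet{cmm} show that this ratio is close to the best possible. \citet{lxz} treat the $\ell_\infty$ version. The closest work to our algorithm is that of \citet{blr}, who obtain a trade-off of the same shape for dynamic programs with packing constraints, by reducing their depth and rounding a linear program. We adapt this plan to policy sets in discounted stochastic MDPs, with a greedy recursion in the style of \citet{charikar} and \citet{chekuri}. The main new ideas are in the lower bound.

For Directed Steiner Tree, \citet{charikar} obtain ratio $N^\epsilon$ in polynomial time for each fixed $\epsilon$, and a polylogarithmic ratio in quasi-polynomial time. The hardness results of \citet{halperin} and \citet{gll} give factors just below $\log^2N$. The integrality gap examples of \citet{zosin} and \citet{ll} use vertices that forget how they were reached, and they motivated our construction. We also borrow two general ideas: creating a gap with codes in a parameterized reduction \citep{klm}, and opening one entry of a table along a path of hashes \citep{merkle}. Our hashes need no cryptographic assumption.

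\section{Preliminaries}

We consider a finite MDP with states $S$, actions $A$, transition kernel $P$, initial distribution $\nu$ and discount $\gamma<1$. Each state-action pair has a vector of expected features $\phi(s,a)\in[0,1]^d$. A task is a vector $w\in\R^d$ with $\norm w\le1$, and its reward is $w\cdot\phi$. Norms are Euclidean and logarithms are binary. All data are rational and given as explicit tables. We let $N$ be the length of this description plus $\lceil1/(1-\gamma)\rceil$.

A \emph{deterministic policy} maps histories to actions. It is \emph{stationary} if the action depends only on the current state. The successor features (SFs) of a policy are
\[
\psi^\pi=(1-\gamma)\,\E\Big[\sum\nolimits_{t\ge0}\gamma^t\phi(s_t,a_t)\;\Big|\;\pi,\ s_0\sim\nu\Big]\in[0,1]^d ,
\]
and its value on task $w$ is $w\cdot\psi^\pi$. We write $\psi^\pi(s)$ when the initial state is $s$. For any one reward, some stationary deterministic policy is optimal from every state, and it can be found in polynomial time.

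Given a set $\Pi=\{\pi^1,\dots,\pi^n\}$ and a task $w$, the \emph{set-max policy} (SMP) follows the member with the largest value. The \emph{GPI policy} chooses at each step an action that maximizes $\max_iQ^i_w$, where $Q^i_w$ is the value of taking that action and then following $\pi^i$. GPI is never worse than the SMP \citep{zahavy}.

We use two consequences of ETH. There is a constant $c_0>0$ such that 3-colorability of graphs with $L$ vertices cannot be decided in time $O(2^{c_0L})$ \citep{ipz}. There is also no constant $c$ such that, for every fixed $\kappa$, cliques of size $\kappa$ can be detected in time $O(L^c)$ \citep{chen}.

\section{Choosing a small set of deterministic policies}\label{sec:problem}

The worst case value of a set is never positive, since $w=0$ is a task. We work with its negative.

\begin{definition}[Loss]
The loss of $\Pi$ is $\loss(\Pi)=-\min_{\norm w\le1}\max_i w\cdot\psi^{\pi^i}$. The GPI loss is defined in the same way, using the value of the GPI policy.
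\end{definition}

By the minimax theorem,
\begin{equation}\label{eq:norm}
\loss(\Pi)=\min\Big\{\big\|\textstyle\sum_i\lambda_i\psi^{\pi^i}\big\| : \lambda\ge0,\ \sum_i\lambda_i=1\Big\}.
\end{equation}
The SFs of all policies form a polytope. Its vertices come from stationary deterministic policies, and each of its points comes from a stationary stochastic policy \citep{altman}. Hence one stochastic policy, or $d+1$ deterministic ones, attain the smallest possible loss. The difficulty lies in smaller budgets.

\medskip\noindent{\bf Problem formulation.} Let $\loss_n^*$ be the infimum of $\loss(\Pi)$ over sets of at most $n$ deterministic policies. Given the MDP and $n\le d+1$, we want such a set with loss close to $\loss_n^*$.

\medskip
With one-hot features, every loss lies between $1/\sqrt d$ and $1$, so ratio $\sqrt d$ is trivial. If we insist on stationary policies, little more is possible.

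\begin{proposition}[Stationary policies]\label{prop:stationary}
For MDPs with deterministic transitions and $d>16$ one-hot features, it is NP-hard to tell whether the best single stationary deterministic policy has loss at most $\sqrt{2/d}$ or at least $1/\sqrt8$.
\end{proposition}

This follows from the chaining argument for long directed cycles of \citet{bhk}. It is the reason our algorithm uses policies with memory. All proofs are in the appendices.

\section{A recursive method to construct the set}\label{sec:alg}

Fix an integer $1\le k\le\log N$ and put
\[
Q=\lceil N^{2/k}\rceil,\quad K=6Q+4,\quad \eta=\frac1{8KdN^2},\quad \Delta=\frac{5N^2}{\eta},\quad \theta=\frac1{4\Delta dN},\quad R=\lceil\log_Q\Delta\rceil,\quad M=4KR .
\]
Note that $R=O(k)$. We write $\lfloor p\rfloor_\theta$ for $p$ rounded down to a multiple of $\theta$. We first describe a weighted set of policies by a tree that lists only its likely histories.

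\begin{definition}[Policy tree]
The root chooses multiples $\lambda_1,\dots,\lambda_n\ge0$ of $\theta$ whose sum lies in $[1-n\theta,1]$. For every $i$ and $s$, it has a child with label $(s,\lfloor\lambda_i\nu(s)\rfloor_\theta)$. A node with label $(s,p)$ has \emph{weight} $p$ and is of one of two kinds.
\begin{itemize}
\item If $p>\eta$, it chooses an action $a$ and carries the vector $(1-\gamma)p\,\phi(s,a)$. For every $s'$, it has a child with label $(s',\lfloor\gamma pP(s'|s,a)\rfloor_\theta)$.
\item If $p\le\eta$, it is a leaf. It chooses a deterministic policy $\pi$ and carries the vector $p\,\psi^\pi(s)$.
\end{itemize}
We write $v(T)$ for the sum of the vectors in a tree $T$, or in a part $T$ of a tree.
\end{definition}

We make the tree binary with auxiliary nodes that carry the zero vector. A chain with labels $(s,p,a,j)$, $j\le|S|$, produces the children of an action one at a time. The root becomes a chain whose $i$th node has label $(i,\sum_{i'<i}\lambda_{i'})$ and chooses $\lambda_i$. This node starts a side chain with labels $(\lambda_i,j)$ that produces the children for $\lambda_i$. The choices available at any node then depend only on its label.

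A \emph{piece} is a connected part of a tree. Its \emph{holes} are the children of its nodes that lie outside it. Its \emph{type} consists of the label of its top node and the labels of its holes. We only use types with at most two holes. An \emph{assembly} of type $\tau$ is a tree of at most $K$ types, each attached to a hole of its parent with the matching label, whose top label and unfilled holes are those of $\tau$. Replacing the types in an assembly by pieces gives a piece of type $\tau$.

Algorithm~\ref{alg} takes a level $\ell$, a type $\tau$ and a vector $x\ge0$, where $-x$ plays the role of the current adversarial reward. It returns a distribution over pieces of type $\tau$, the mean $\mu$ of their vectors, and a number $g\ge0$ that controls their variance. The \emph{score} of this answer is
\[
J=2x\cdot\mu+K\norm\mu^2+g .
\]
A call that finds no piece has score $+\infty$.

\begin{algorithm}[ht]
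\caption{$\solve(\ell,\tau,x)$}\label{alg}
\begin{algorithmic}
\IF{$\ell=0$ or $\tau$ has two holes}
\STATE If $\tau$ is the type of a leaf, give the leaf a stationary optimal policy for the reward $-x$.
\STATE Otherwise take the single node of type $\tau$ whose vector $v$ minimizes $2x\cdot v+K\norm v^2$.
\STATE \textbf{return} this node, its vector $\mu$, and $g=0$
\ENDIF
\STATE $u_0\leftarrow0$
\FOR{$t=1,\dots,M$}
\STATE $x_t\leftarrow x+2Ku_{t-1}$, and call $\solve(\ell-1,\tau',x_t)$ for every type $\tau'$
\STATE Find an assembly of type $\tau$ with least total score, and let $(\mu_c,g_c)$ be the answers for its parts
\STATE $v_t\leftarrow\sum_c\mu_c,\qquad G_t\leftarrow\sum_c(K\norm{\mu_c}^2+g_c),\qquad u_t\leftarrow u_{t-1}+v_t/M$
\ENDFOR
\STATE \textbf{return} the distribution that picks $t$ uniformly and samples the parts of assembly $t$ independently,
\STATE \hspace{2.8em} with $\mu=u_M$ and $g=(1-2K/M)\cdot\frac1M\sum_tG_t$
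\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

Policy trees lose almost nothing compared with sets of policies.

\begin{lemma}[Trees and sets]\label{lem:tree}
(a) There are $N^{O(1)}$ labels. Every tree has at most $\Delta$ nodes, and its leaves have total weight at most $1$.
(b) Every tree $T$ describes a set $\Pi$ of at most $n$ deterministic policies with $\loss(\Pi)\le\norm{v(T)}+1/(2N)$.
(c) For every set $\Pi$ of at most $n$ deterministic policies, some tree has $\norm{v(T)}\le\loss(\Pi)$.
\end{lemma}

Say that a piece has \emph{level} $\ell$ if it is a single node, or if it has at most one hole and at most $Q^\ell$ nodes. A whole tree has level $R$.

\begin{lemma}[Cutting]\label{lem:cut}
A piece of level $\ell\ge1$ can be cut into at most $K$ pieces of level $\ell-1$.
\end{lemma}

The next lemma shows that the errors of different levels add up, rather than multiply. For a piece $T$, let $e(T)$ be $Kd\eta$ times the total weight of the leaves that it contains.

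\begin{lemma}[Score and variance]\label{lem:score}
Let $T$ be a piece of type $\tau$ and level $\ell\le R$, and let $x\ge0$. The answer of $\solve(\ell,\tau,x)$ satisfies
\[
J\le2x\cdot v(T)+(4\ell+1)K\norm{v(T)}^2+e(T).
\]
The vector $v$ of the random piece that it returns satisfies $\E\norm{v-\mu}^2\le2g$.
\end{lemma}

\begin{theorem}[Approximation]\label{thm:upper}
For every integer $1\le k\le\log N$, a deterministic algorithm finds in time $N^{O(k)}$ a set $\Pi$ of at most $n$ history-dependent deterministic policies with
\[
\loss(\Pi)\le O\big(\sqrt k\,N^{1/k}\big)\,\loss_n^*+1/N .
\]
Each policy follows a decision tree of size $N^{O(1)}$ and then switches to a stationary policy.
\end{theorem}

With one-hot features $\loss_n^*\ge1/\sqrt d$, so the additive term can be dropped. For fixed $\epsilon,\beta\in(0,1)$ and large $N$, we then get ratio $N^\epsilon$ in time $N^{O(1/\epsilon)}$ and ratio $2^{(\log N)^\beta}$ in time $N^{O((\log N)^{1-\beta})}$. The choice $k=\lfloor\log N\rfloor$ gives ratio $O(\sqrt{\log N})$.

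\section{A nearly matching lower bound}\label{sec:lower}

We now show that these running times are close to necessary.

\begin{definition}[Gap problem]
In $\gap(\alpha)$ we are given an MDP with one-hot features and must distinguish two cases.

\emph{Yes:} a single stationary deterministic policy has loss at most $2/\sqrt d$.

\emph{No:} every set of at most $\alpha$ deterministic policies has loss and GPI loss greater than $2\alpha/\sqrt d$.
\end{definition}

In the Yes case, one policy is within a factor of two of the bound $1/\sqrt d$ that no set can beat.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume ETH and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every sufficiently small $\epsilon>0$, $\gap(N^\epsilon)$ cannot be solved in time $O\big(N^{(1/\epsilon)^{1-\delta}}\big)$.
\item[(b)] For every $\beta\in(0,1-\delta)$, $\gap\big(2^{(\log N)^\beta}\big)$ cannot be solved in time $O\big(N^{(\log N)^{1-\beta-\delta}}\big)$.
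\end{enumerate}
\end{theorem}

Both exponents match Theorem~\ref{thm:upper} up to $\delta$. Taking $\beta$ small in (b) covers all polylogarithmic ratios. The bounds also apply to algorithms that output policies without certifying their loss. On our instances, a set that violates the No condition reveals a solution of the underlying coloring problem when its policies are simulated.

\subsection{Sketches that punish false answers}

Let $\enc$ map words to $\F^{q}$, and let $\odot$ be the coordinatewise product. A \emph{seed} is a tuple $\sigma=(\sigma_1,\dots,\sigma_D)\in(\F^{q})^D$. It \emph{folds} a row of words $x=(x_1,\dots,x_D)$ into the single word
\[
f_\sigma(x)=\sum\nolimits_{a=1}^D\enc(x_a)\odot\sigma_a\in\F^{q}.
\]
Suppose that the agent claims that $x_a=u$ and that the fold is $z$. The \emph{stamp} $\chi(\sigma;a,u,z)$ of this claim is the seed $\sigma$ with its entry $\sigma_a$ replaced by $z+(\mathbf1+\enc(u))\odot\sigma_a$. The stamp can be computed without knowing $x$. Below, $\dist$ is the Hamming distance.

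\begin{lemma}[One fold]\label{lem:fold}
For fixed $x$, $a$ and $u$, the map $\sigma\mapsto\chi(\sigma;a,u,f_\sigma(x))$ is linear, and its kernel has dimension $\dist(\enc(u),\enc(x_a))$.
\end{lemma}

So a true claim permutes the seeds, and a false claim sends them to a small set. To compress further we fold repeatedly, and let the agent supply the intermediate folds as part of its answer.

Fix integers $r,D\ge2$ and an even $b$, and put $b_i=16^ib$. For $1\le i\le r$, take a code $\enc_i:\F^{b_{i-1}}\to\F^{b_i}$ with minimum distance at least $b_i/4=4b_{i-1}$. The greedy Gilbert--Varshamov construction gives one in time $2^{O(b_i)}$. Folds and stamps at stage $i$ use this code and seeds from $\Omega_i=(\F^{b_i})^D$. Let $\Omega=\Omega_1\times\dots\times\Omega_r$.

\begin{definition}[Sketch and opening]
A \emph{table} is a map $X:[D]^r\to\F^b$. Given $\sigma=(\sigma^1,\dots,\sigma^r)\in\Omega$, put $X^0=X$ and
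\[
X^i(a_{i+1},\dots,a_r)=f_{\sigma^i}\big(X^{i-1}(\,\cdot\,,a_{i+1},\dots,a_r)\big).
\]
The \emph{sketch} of $X$ is $y=(\sigma,X^r)$, where $X^r$ is a single word. An \emph{opening} at the address $a\in[D]^r$ is any tuple $u=(u_0,\dots,u_{r-1})$ with $u_i\in\F^{b_i}$. It is \emph{true} if $u_i=X^i(a_{i+1},\dots,a_r)$ for all $i$, and \emph{false} otherwise. With $u_r=X^r$, its stamp is
\[
\chi(y,a,u)=\big(\chi(\sigma^i;a_i,u_{i-1},u_i)\big)_{i=1}^r\in\Omega .
\]
\end{definition}

For fixed $r$, a table has $D^rb$ bits and its sketch has only $O(Db)$.

\begin{lemma}[False openings collide]\label{lem:sketch}
Fix a table $X$ and an address $a$.
(a) The map from $\sigma$ to the stamp of the true opening is a bijection of $\Omega$.
(b) The set $B(X,a)$ of stamps of all false openings, over all seeds, has at most $2^{-b}|\Omega|$ elements.
\end{lemma}

\subsection{The hard MDP}

Let $m=D^{r-1}$, and let $G$ be a graph with $L=mD^rb/2$ vertices. Split the vertices into $mD^r$ groups of size $b/2$, one for each address in each of $m$ tables. A word of $b$ bits lists colors for one group. A table is \emph{valid} if it properly 3-colors the subgraph on its vertices.

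A \emph{test} $h=(j,a,j',a')$ names two tables $j<j'$ and an address in each. Two words \emph{pass} $h$ if they properly 3-color the subgraph on the two groups. Let $\tests$ be the set of tests. We may assume that every table has a valid choice and every test has a passing pair, since otherwise $G$ is not 3-colorable. The MDP proceeds as follows.

\begin{enumerate}
\item In the initial state, the agent either \emph{quits}, which leads to an absorbing state, or \emph{plays}.
\item For $j=1,\dots,m$, in state $(y_1,\dots,y_{j-1})$, it chooses a valid $j$th table $X_j$. The environment draws a uniform seed $\omega_j\in\Omega$ and appends the resulting sketch $y_j$ to the state. The table itself is not stored.
\item The environment appends a uniform test $h=(j,a,j',a')$.
\item The agent chooses openings $u,u'$ whose first words $u_0,u'_0$ pass $h$. It moves to the absorbing state $(h,c)\in\tests\times\Omega^m$, where $c_j=\chi(y_j,a,u)$, $c_{j'}=\chi(y_{j'},a',u')$, and $c_i=\omega_i$ for all other $i$.
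\end{enumerate}

Each absorbing state has its own one-hot feature, and all other states share one more. Thus $d=|\tests||\Omega|^m+2$. We set $\gamma=1-1/((m+3)d)$, and duplicate actions so that all states have the same action set.

\begin{lemma}[Reduction]\label{lem:red}
Let $b\ge32r\log D+48$ and $\alpha=2^{b/4}$. The MDP can be built in time $N^{O(1)}$, and $D^rb\le\log N\le C_rD^rb$ for a constant $C_r$ that depends only on $r$. It is a Yes instance of $\gap(\alpha)$ if $G$ is 3-colorable, and a No instance otherwise.
\end{lemma}

The graph has about $D^{r-1}\log N$ vertices, while the gap is $N^{\Theta(1/D^r)}$. Taking $r$ large gives Theorem~\ref{thm:lower}.

\subsection{Directed Steiner Tree}

In Directed Steiner Tree we are given a digraph with nonnegative arc costs, a root and a set of terminals. We seek a cheapest subgraph in which the root reaches every terminal. A solution resembles a deterministic policy: it selects arcs where the agent acts, and it branches where the environment does. Collisions now leave terminals uncovered. Combining Lemma~\ref{lem:fold} with a test that rarely misses an inconsistency gives the following.

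\begin{theorem}[Directed Steiner Tree]\label{thm:dst}
Assume ETH. For every $c$ there is an $\epsilon>0$ such that no algorithm with running time $O(N^c)$ approximates Directed Steiner Tree within $N^\epsilon$ on instances of size $N$, even in acyclic graphs. In particular, no polynomial-time algorithm has ratio $N^{o(1)}$.
\end{theorem}

\section{Conclusion}

Under ETH, we have determined up to a small gap how the time needed to find a set of deterministic policies depends on the quality of its worst case guarantee. With history-dependent policies, every fixed polynomial ratio is achievable in polynomial time. For polylogarithmic ratios, quasi-polynomial time is both sufficient and necessary. The obstacle arises in a known MDP where each single task is easy to solve, and it persists when GPI replaces the SMP.

We leave two questions open. The first is whether the slack $\delta$ in Theorem~\ref{thm:lower} can be removed. The second concerns deterministic transitions. Our lower bound relies on random branching, and it does not decide whether that special case has a polylogarithmic approximation in polynomial time.

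\appendix

\section{Proofs}

\subsection{Stationary policies}

\begin{proof}[Proof of Proposition~\ref{prop:stationary}]
Given a digraph and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-hard to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ \citep{fhw}. Take $d$ copies of the digraph, indexed by superscripts. Add the arcs $t_1^i\to s_1^{i+1}$ and $t_2^{i+1}\to s_2^i$ for $i<d$, the arcs $t_1^d\to s_2^d$ and $t_2^1\to s_1^1$, and a loop at every vertex. States are vertices, actions are arcs, and the feature of a state indicates its copy. Start at $s_1^1$ and let $\gamma=1-1/(2|S|)$, so that $\gamma^{|S|}\ge1/2$.

If the two paths exist, their copies form a simple cycle through the initial state, with equally many states in each copy. The discounted occupancies of these states differ by a factor of at most $2$. Hence each coordinate of $\psi$ is at most $2/d$, and $\norm\psi^2\le2/d$.

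Otherwise no simple cycle meets three copies, since it would cross a middle copy along two such paths. A stationary deterministic policy enters a simple cycle within $|S|$ steps. So two coordinates of $\psi$ sum to at least $1/2$, and $\norm\psi^2\ge1/8$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
(a) All weights are multiples of $\theta$ in $[0,1]$, which bounds the number of labels. The nodes reached after $t$ actions have total weight at most $\gamma^t$. Hence at most $N/\eta$ nodes have weight above $\eta$. Each of them creates at most $2|S|$ nodes, including auxiliary ones, and the root accounts for at most $n(2|S|+1)$. The total is at most $2N^2/\eta+3N^2\le\Delta$. The weights of the children of an action sum to at most the weight of the node that takes it, so the leaf weights sum to at most $1$.

(b) Policy $\pi^i$ follows the actions in the part of the tree below $\lambda_i$ until it reaches a leaf, and then runs the policy of that leaf. For a node $z$ with label $(s,p)$, let $\psi_z$ be the SFs of this behavior when started at $z$. If $z$ chooses action $a$ and its child for $s'$ is $z(s')$, then
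\[
p\,\psi_z=(1-\gamma)p\,\phi(s,a)+\sum\nolimits_{s'}\gamma pP(s'|s,a)\,\psi_{z(s')} .
\]
Rounding one coefficient down loses at most $\theta$ in each coordinate, because $\psi_{z(s')}\in[0,1]^d$. The same holds at the root. By induction, $\sum_i\lambda_i\psi^{\pi^i}\le v(T)+\Delta\theta\mathbf1$ coordinatewise. Increase $\lambda_1$ by at most $n\theta\le\Delta\theta$ so that the weights sum to $1$. Then \eqref{eq:norm} gives
\[
\loss(\Pi)\le\norm{v(T)}+2\Delta\theta\sqrt d\le\norm{v(T)}+1/(2N).
\]

(c) Take optimal weights $\lambda^*$ in \eqref{eq:norm} and round them down. Below $\lambda_i$, choose the actions of $\pi^i$, and give each leaf the continuation of $\pi^i$ after the corresponding history. The weight of a node reached after $t$ actions is at most $\lambda_i^*\gamma^t$ times the probability of its history. Since features are nonnegative, $0\le v(T)\le\sum_i\lambda_i^*\psi^{\pi^i}$ coordinatewise.
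\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
A single node needs no cutting. Otherwise, repeatedly mark a lowest node whose remaining subtree has at least $Q^{\ell-1}$ nodes, and set this subtree aside. This marks at most $Q$ nodes, and each connected component of unmarked nodes has fewer than $Q^{\ell-1}$ nodes. Also mark the parent of the hole, if there is a hole. Close the marked set under lowest common ancestors. At most $2Q+1$ nodes are now marked.

Take as pieces the marked nodes and the components of unmarked nodes. The tree is binary, so there are at most $3(2Q+1)+1=K$ pieces. The holes of a component are marked nodes. There cannot be two of them, since their lowest common ancestor would be an unmarked node of that component.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Write $v^*=v(T)$. We use induction on $\ell$.

\textbf{Single nodes.} If $\ell=0$ or $\tau$ has two holes, then $T$ is a single node and the answer has variance zero. If $T$ is not a leaf, it is one of the candidates, so $J\le2x\cdot v^*+K\norm{v^*}^2$. If it is a leaf of weight $p$, optimality for the reward $-x$ gives $x\cdot\mu\le x\cdot v^*$. Moreover $K\norm\mu^2\le Kdp^2\le e(T)$.

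\textbf{Score.} In the remaining case, cut $T$ as in Lemma~\ref{lem:cut}. The types of the parts form an assembly. Their vectors $v_c^*$ are nonnegative, so $\sum_c\norm{v_c^*}^2\le\norm{v^*}^2$. The assembly chosen in round $t$ has total score $2x_t\cdot v_t+G_t$, which is no larger than the total score of this one. By induction, and since $0\le u_{t-1}\le\mu$,
\begin{equation}\label{eq:round}
2x_t\cdot v_t+G_t\le2x\cdot v^*+4K\mu\cdot v^*+(4\ell-3)K\norm{v^*}^2+e(T).
\end{equation}
An assembly has at most $K$ parts, so $\norm{v_t}^2\le G_t$ by Cauchy--Schwarz. With $\bar G=\frac1M\sum_tG_t$, this gives
\[
\frac2M\sum_tu_{t-1}\cdot v_t=\norm\mu^2-\frac1{M^2}\sum_t\norm{v_t}^2\ge\norm\mu^2-\frac{\bar G}M .
\]
The average over $t$ of the left side of \eqref{eq:round} is therefore at least
\[
2x\cdot\mu+2K\norm\mu^2+(1-2K/M)\bar G=J+K\norm\mu^2 .
\]
The bound on $J$ now follows from $4\mu\cdot v^*\le\norm\mu^2+4\norm{v^*}^2$.

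\textbf{Variance.} Write $\Var$ for the expected squared distance from the mean, and let $\xi=1-2K/M=1-1/(2R)$. We claim that every answer at level $\ell$ has $\Var\le\xi^{-\ell}g$. Given $t$, the parts are independent. So, by induction,
\[
\Var\le\frac1M\sum_t\Big(\norm{v_t}^2+\sum_c\Var_c\Big)\le\xi^{-(\ell-1)}\bar G=\xi^{-\ell}g .
\]
Finally, $\xi^R\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run $\solve(R,\tau_0,0)$, where $\tau_0$ is the type of a whole tree. By Lemmas~\ref{lem:tree} and~\ref{lem:score}, the random tree $T$ that it returns satisfies
\[
\E\norm{v(T)}^2\le\norm\mu^2+2g\le2J\le2(4R+1)K(\loss_n^*)^2+2Kd\eta .
\]
The last term equals $1/(4N^2)$. The distribution of $T$ is built from uniform choices and independent sums, so we can compute the exact mean and variance of each of its components. Fixing the choices from the top down by conditional expectations gives one tree for which $\norm{v(T)}^2$ is at most this expectation. Lemma~\ref{lem:tree}(b) then gives
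\[
\loss(\Pi)\le\sqrt{2(4R+1)K}\,\loss_n^*+1/N ,
\]
and $RK=O(kN^{2/k})$.

It remains to bound the time. There are $N^{O(1)}$ types. A best assembly is found by dynamic programming over its type, which has at most one hole, and its number of parts. Each step chooses the top part, and either fills each of its at most two holes with a smaller assembly or leaves it as the required hole. Each call makes $N^{O(1)}$ recursive calls, and the depth is $R=O(k)$. Every vector $\mu$ or $x$ is a sum of $N^{O(k)}$ node vectors of polynomial bit length, with coefficients that are multiples of $M^{-R}$. Hence all numbers have $N^{O(k)}$ bits, and the total time is $N^{O(k)}$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
The fold is linear in $\sigma$, and hence so is the stamp. The stamp keeps all entries other than $\sigma_a$, so these entries vanish on the kernel. The remaining condition is
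\[
\big(\enc(x_a)+\mathbf1+\enc(u)\big)\odot\sigma_a=0 .
\]
It leaves $\sigma_a$ free exactly in the coordinates where $\enc(x_a)$ and $\enc(u)$ differ.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
The row $x=X^{i-1}(\,\cdot\,,a_{i+1},\dots,a_r)$ depends only on $\sigma^1,\dots,\sigma^{i-1}$. The true values of $u_{i-1}$ and $u_i$ are $x_{a_i}$ and $f_{\sigma^i}(x)$.

(a) Once $\sigma^1,\dots,\sigma^{i-1}$ are fixed, Lemma~\ref{lem:fold} shows that the $i$th component of the stamp is a bijective function of $\sigma^i$. So the seed can be recovered from the stamp, one component at a time.

(b) The word $u_r$ comes from the sketch and is always true. A false opening therefore has an index $i$ at which $u_{i-1}$ is false and $u_i$ is true. Fix $i$, the seeds $\sigma^1,\dots,\sigma^{i-1}$, and the words $u_0,\dots,u_{i-1}$. There are at most $2^{2b_{i-1}}$ choices for these words. These data determine the first $i-1$ components of the stamp. By Lemma~\ref{lem:fold}, the $i$th component lies in a set of size at most $2^{-4b_{i-1}}|\Omega_i|$. Allowing the later components to be arbitrary, we get
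\[
|B(X,a)|\le\sum_{i=1}^r2^{2b_{i-1}}\,2^{-4b_{i-1}}\,|\Omega|\le2^{-b}|\Omega| . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
\textbf{Size.} A sketch has $O(16^rDb)$ bits, and a state holds at most $m=D^{r-1}$ sketches and one test. A table has $D^rb$ bits, an opening has $O(16^rb)$ bits, and $|\tests|\le D^{4r}\le2^b$. So $|S|$, $|A|$, $d$ and $1/(1-\gamma)$ are all $2^{O(16^rD^rb)}$. Also $N\ge d\ge|\Omega|^m\ge2^{D^rb}$. The codes, the valid tables and the passing pairs can be enumerated in time $N^{O(1)}$.

An agent that plays is absorbed after exactly $m+3$ steps, and $\gamma^{m+3}\ge1-1/d\ge1/2$.

\textbf{Completeness.} Let $X_1,\dots,X_m$ describe a proper coloring. Consider the policy that plays, chooses these tables, and gives their true openings. It is stationary, since the true openings are functions of the seeds and the test, which are stored in the state. By Lemma~\ref{lem:sketch}(a), its final state is uniform on $\tests\times\Omega^m$. Therefore $\norm\psi^2\le1/d^2+1/(d-2)\le4/d$.

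\textbf{Soundness for one policy.} Suppose that $G$ is not 3-colorable. Fix a deterministic policy $\pi$, and consider its behavior after the action \emph{play}. Each table $X_j$ is then a function of $\omega_1,\dots,\omega_{j-1}$. For every sequence of seeds, the tables are valid but do not form a proper coloring, so their entries fail some test. If that test is drawn, at least one opening must be false. Let $B_\pi$ be the set of absorbing states that $\pi$ can reach while giving a false opening. We have shown that $\pi$ ends in $B_\pi$ with probability at least $1/|\tests|$.

To bound $|B_\pi|$, fix $h=(j,a,j',a')$ and count the possible $c$ in two cases.
\begin{itemize}
\item The opening $u$ is false. The components $c_1,\dots,c_{j-1}$ are the first $j-1$ seeds, so they determine $X_j$. We must have $c_j\in B(X_j,a)$. This leaves at most $2^{-b}|\Omega|^m$ values of $c$.
\item The opening $u$ is true and $u'$ is false. Again $c_1,\dots,c_{j-1}$ determine $X_j$, and now $c_j$ determines $\omega_j$ by Lemma~\ref{lem:sketch}(a). Thus $c_1,\dots,c_{j'-1}$ determine the first $j'-1$ seeds, and hence $X_{j'}$. We must have $c_{j'}\in B(X_{j'},a')$. This also leaves at most $2^{-b}|\Omega|^m$ values.
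\end{itemize}
Summing over $h$ gives $|B_\pi|\le2^{1-b}d$.

\textbf{Soundness for a set.} For a set of at most $\alpha$ policies, let $B$ be the union of their sets $B_\pi$, and put $\rho=1/(4|\tests|\sqrt{2|B|})$. Define $w$ to be $-1/\sqrt{2|B|}$ on the features of $B$, $-\rho$ on the feature of the quitting state, and zero elsewhere. Then $\norm w^2=1/2+\rho^2\le1$.

Playing and then following any policy in the set has value at most $-2\rho$. Quitting has value $-\gamma\rho$, which is larger. So GPI quits, and no member of the set does better. Both losses are at least
\[
\frac\rho2\ge\frac{2^{b/2}}{16|\tests|\sqrt{\alpha d}}=\frac{2^{b/8}}{16|\tests|}\cdot\frac\alpha{\sqrt d}\ge\frac{4\alpha}{\sqrt d},
\]
where we used $2^{b/8}\ge64D^{4r}\ge64|\tests|$.
\end{proof}

The soundness argument used only that no policy in the set ever chooses tables that form a proper coloring. So, given a set that violates the No condition, we can find a coloring by running its policies on all $|\Omega|^m\le N$ sequences of seeds. This proves the remark after Theorem~\ref{thm:lower}.

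\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $r>1/\delta$. A No instance of $\gap(\alpha)$ is also one for every smaller gap. By Lemma~\ref{lem:red},
\[
\log N\le2C_rL/D^{r-1}.
\]
An algorithm for $\gap(2^{b/4})$ with running time $N^\lambda$, $\lambda\ge1$, therefore decides 3-colorability in time $2^{O(\lambda L/D^{r-1})}$. The hidden constant depends only on $r$. We pad graphs with isolated vertices as needed.

(a) Take $D=\lfloor(4C_r\epsilon)^{-1/r}\rfloor$, which is at least $2$ for small $\epsilon$, and let $b$ grow with the graph. Then $N^\epsilon\le2^{b/4}$, and the condition on $b$ holds for all large graphs. For $\lambda=(1/\epsilon)^{1-\delta}$ we have $\lambda/D^{r-1}=O(\epsilon^{\delta-1/r})$. When $\epsilon$ is small enough, the resulting time is $O(2^{c_0L})$, contrary to ETH.

(b) For each $D$, let $b$ be the least positive even integer with $b/4\ge(C_rD^rb)^\beta$. Then $2^{b/4}\ge2^{(\log N)^\beta}$ and $b=\Theta(D^{r\beta/(1-\beta)})$. In particular, the condition on $b$ holds for large $D$. Take the least $D$ for which the graph fits, so that padding changes $L$ by at most a constant factor. Since $\log N=\Theta(D^{r/(1-\beta)})$,
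\[
\lambda=(\log N)^{1-\beta-\delta}=O\big(D^{\,r-r\delta/(1-\beta)}\big)=o(D^{r-1}).
\]
The resulting time is $2^{o(L)}$, contrary to ETH.
\end{proof}

\section{Directed Steiner Tree}

This appendix proves Theorem~\ref{thm:dst}. A Steiner tree may use different branches to answer different tests. We therefore need every inconsistent sequence of choices to fail almost all tests.

We reduce from detecting a clique of fixed size $\kappa\ge3$ in a simple graph $G$ with $L$ vertices. Let $m=\binom\kappa2$. Choose $\zeta\in(0,1/16]$ with $\kappa H_2(\zeta)\le1/64$, where $H_2$ is the binary entropy. Put
\[
q=\lceil(\kappa+1)/\zeta\rceil,\qquad D=mq,\qquad t=\lceil16(\log L)/D^2\rceil .
\]

\paragraph{Sketches.} Encode each vertex $x$ of $G$ by $t$ binary $D\times D$ matrices, so that any two encodings differ in at least a quarter of their $tD^2$ entries. The greedy construction provides such a code.

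A \emph{test} $h\in\tests=([D]^2)^t$ selects one entry of each matrix. Let $h(x)\in\{0,1\}^t$ list the selected bits. For $x\ne x'$ and uniform $h$, the distance between $h(x)$ and $h(x')$ is a sum of $t$ independent indicators, and its mean is at least $t/4$. Hoeffding's inequality gives
\begin{equation}\label{eq:hash}
\Pr\nolimits_h\big[\dist(h(x),h(x'))\le t/8\big]\le e^{-t/32}.
\end{equation}

We use Lemma~\ref{lem:fold} with one-bit words and the repetition code of length $q$. Each of the $t$ matrices has its own seed in $(\F^q)^D$, which is used to fold all of its $D$ rows. Let $\Omega$ now be the set of $t$-tuples of seeds, so $|\Omega|=2^{qDt}$. A sketch $y$ of $x$ lists the seeds and the folds. Each vertex has $|\Omega|$ sketches, among $|\Omega|^2$ possible lists.

For a claim $u\in\{0,1\}^t$, define $\chi(y,h,u)\in\Omega$ by stamping each seed with the selected column, the claimed bit, and the fold of the selected row. By Lemma~\ref{lem:fold},
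\begin{equation}\label{eq:image}
\big|\{\chi(y,h,u): y\text{ is a sketch of }x\}\big|=2^{-q\,\dist(u,h(x))}\,|\Omega| .
\end{equation}

\paragraph{The digraph.} Number the pairs $i<i'$ in $[\kappa]$ by $j=1,\dots,m$, and put $F=|\Omega|^2$. There are three kinds of nodes.
\begin{itemize}
\item A \emph{prefix} is a sequence $(Y_1,\dots,Y_j)$ with $0\le j\le m$, where each entry is a pair of possible sketches. The empty prefix is the root.
\item A \emph{choice node} of level $j$ consists of a prefix of length $j-1$ and an ordered pair $(x,x')$ of adjacent vertices of $G$. If pair $j$ is $(i,i')$, we say that the node assigns $x$ to $i$ and $x'$ to $i'$. It has one incoming arc, from its prefix, with cost $F^{-(j-1)}$. It has free arcs to the $F$ extensions of this prefix by a sketch of $x$ and a sketch of $x'$.
\item The \emph{terminals} are the pairs $(h,c)\in\tests\times(\Omega^2)^m$. For every prefix of length $m$, every test $h$, and every tuple of claims $u=(u_1,\dots,u_\kappa)$, there is a free arc from the prefix to a terminal $(h,c)$. If pair $j$ is $(i,i')$ and $Y_j=(y,y')$, then $c_j=(\chi(y,h,u_i),\chi(y',h,u_{i'}))$.
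\end{itemize}
The digraph is acyclic. The quantities $|\Omega|^m$, $|\tests|$ and $2^{\kappa t}$ are all at most $2^{D^2t}\le2^{D^2}L^{16}$. So, for fixed $\kappa$, the size $N$ and the construction time are $O(L^C)$, where $C$ does not depend on $\kappa$.

\paragraph{Completeness.} Suppose that $x_1,\dots,x_\kappa$ form a clique. At every prefix of length less than $m$ that has been reached, buy the choice node that agrees with the clique. This buys $F^{j-1}$ nodes at level $j$, for a total cost of $m$. For each $h$, use the claims $u_i=h(x_i)$. By \eqref{eq:image}, every terminal is reached.

\paragraph{Soundness.} Suppose that $G$ has no such clique, and take a solution of cost $W$. We may assume that it is an arborescence. It contains at most $WF^{j-1}$ choice nodes of level $j$, and hence at most $WF^m$ prefixes of length $m$. For each terminal $(h,c)$, fix a tuple $u$ that produces its incoming arc. Call the terminal \emph{close} if $\dist(u_i,h(x))\le\zeta t$ whenever a choice node on its path from the root assigns $x$ to $i$. Otherwise call it \emph{far}.

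We first count close terminals. Fix a prefix of length $m$ in the arborescence. Its path assigns two different vertices $x,x'$ to some index, since otherwise it would describe a clique. A close child $(h,c)$ requires $\dist(h(x),h(x'))\le2\zeta t\le t/8$. By \eqref{eq:hash}, this leaves at most $e^{-t/32}|\tests|$ tests. For each of them, every $u_i$ lies in a fixed Hamming ball of radius $\zeta t$. So there are at most $2^{\kappa H_2(\zeta)t}\le2^{t/64}$ tuples $u$. The number of close terminals is therefore at most
\[
W\,2^{-t/64}\,|\tests|F^m .
\]

Next we count far terminals. Charge each one to a choice node on its path that violates the closeness condition. Fix a choice node of level $j$, a test $h$, and one of the at most $2^{\kappa t}$ tuples $u$ that violate the condition at this node. These data determine $c_1,\dots,c_{j-1}$. By \eqref{eq:image}, $c_j$ has at most $2^{-q\zeta t}F$ possible values. The later components have at most $F^{m-j}$. Since $q\zeta\ge\kappa+1$, the number of far terminals is at most
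\[
\sum_{j=1}^mWF^{j-1}\cdot|\tests|\cdot2^{\kappa t}\cdot2^{-q\zeta t}F\cdot F^{m-j}\le W\,m\,2^{-t}\,|\tests|F^m .
\]
All $|\tests|F^m$ terminals must be reached, so $W\ge2^{t/64}/(m+1)$.

\paragraph{The gap.} The optimal costs in the two cases differ by a factor of at least $L^{1/(4D^2)}/(m(m+1))$. For large $L$ this exceeds $N^{\epsilon_\kappa}$, where $\epsilon_\kappa=1/(5CD^2)$.

Suppose that, for some $c\ge1$, every $\epsilon>0$ admitted an $N^\epsilon$-approximation in time $O(N^c)$. Using $\epsilon=\epsilon_\kappa$, we could detect cliques of every fixed size $\kappa$ in time $O(L^{Cc})$. This contradicts ETH, and proves Theorem~\ref{thm:dst}. \qed

\end{document}
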